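# Rational Preferences in Branching Time: Deciding Full AGM Rationality on Computation Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the contraction of beliefs about reactive systems. A world is an infinite tree whose branches are indexed by input sequences. Beliefs are formulae of CTL, CTL\* or the μ-calculus that may refer to the inputs, and preferences are given by a parity automaton on pairs of trees. For each of these logics and each fixed set of inputs, we decide in exponential time whether such a preference satisfies both *mirroring* and *maximal cut*, the conditions that yield fully rational contraction. With at least two inputs, the problem is ExpTime-complete. For theories given by tree automata, it is also decidable whether the induced contraction obeys all eight AGM postulates. Given mirroring, maximal cut is the same condition for CTL and CTL\*, while for the μ-calculus it coincides with well-foundedness. We also show that the ω-tree-automatic ordinals, with no injectivity assumption, are exactly those below $\omega^{\omega^\omega}$, settling a case left open by Finkel and Todorčević.

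## 1. Introduction

An agent that gives up a belief should lose as little else as possible. The AGM theory [1] expresses this requirement through eight postulates on *contraction*. Beyond classical logic, operators that obey the postulates arise from preference relations on worlds [21]. These relations must satisfy two conditions. *Maximal cut* asks that every satisfiable formula has a most plausible model. *Mirroring* asks that incomparable worlds lie below the same worlds.

Klumpp and Ribeiro [15] made this approach effective for linear temporal logic (LTL), using automata on pairs of traces. Gaißer, Klumpp and Ribeiro [9] then asked whether a given automaton can be certified to be rational. They proved that mirroring is decidable and that maximal cut is not. They left the conjunction open, expecting it to be undecidable too.

Beliefs about a reactive system often concern its alternatives. The belief *"a reset always remains possible"* is not a property of any single trace. Belief change for branching time has been approached by modifying models [11], and reaching logics beyond LTL is a stated aim of [15]. We answer the certification question in this larger setting, where worlds are computation trees. LTL is the case of a single input.

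Trees raise two obstacles. First, maximal cut quantifies over all languages definable in the logic, and for CTL and CTL\* these are hard to describe. Second, little is known about orders presented by automata on infinite trees. Well-foundedness is decidable for automatic linear orders on finite words [14] and for automatic transitive relations on finite trees [23]. The latter result computes the regular set of starting points of infinite chains. Already on infinite words, this set need not be regular [24]. Finkel and Todorčević [8] determined the ordinals that can be presented on infinite trees with one tree for each element, and left the general case open. Preferences need the general case, because many worlds can be equally plausible.

*Contributions and roadmap.* Section 2 reviews the logics and automata, and Section 3 transfers the contraction framework to trees. The next two sections contain the main results.

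- Section 4 shows that a ranking violates maximal cut exactly when it does so on a *ray*, a family of trees obtained by repeating one context. For CTL and CTL\*, only contexts that are not proper powers count (Theorem 14). This also determines the ω-tree-automatic ordinals (Corollary 15).
- Section 5 decides the conjunction of mirroring and maximal cut in ExpTime, with a matching lower bound for two or more inputs (Theorem 19). It follows that full rationality of the induced contraction is decidable (Corollary 20).

In these results, formulae and automata can see the inputs. Section 6 shows that, for synchronous automata on ordinary Kripke structures, bisimulation-invariant rankings have only finitely many ranks. Section 7 concludes. The two proofs that are only sketched in the text are given in full in the appendix.

## 2. Branching Time and Tree Automata

Fix a finite non-empty set $D$ of *inputs*. Let $AP$ be a finite non-empty set of propositions, and let $\Sigma=\mathcal P(AP)$. A *tree* is a map $t:D^*\to\Sigma$, and $t_v$ is its subtree at the node $v$. A tree is *finite-state* if it has finitely many distinct subtrees. These are the computation trees of finite Moore machines, which we use to represent them. Tuples of trees are read as trees over a product alphabet.

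An *automaton* is a nondeterministic parity tree automaton. A run is accepting if, on every branch, the greatest priority seen infinitely often is even. The languages of automata are called *regular*. The size of an automaton includes its alphabet.

**Proposition 1 ([7, 10, 18, 20]).**

(a) *The regular languages are, effectively, those definable in monadic second-order logic (MSO). Every non-empty regular language contains a finite-state tree.*

(b) *An automaton can be complemented in exponential time, and the result has polynomially many priorities.*

(c) *Given $\mathrm{poly}(n)$ automata, each of size $2^{\mathrm{poly}(n)}$ and with $\mathrm{poly}(n)$ priorities, one can decide in time $2^{\mathrm{poly}(n)}$ whether they accept a common tree, and if so compute a finite-state one.*

Part (c) is the emptiness test for the product automaton, whose acceptance condition has polynomially many Streett pairs.

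**Definition 2 (Formulae).** For $d\in D$, let $t\models\mathbf X_d\varphi$ iff $t_d\models\varphi$.

- *CTL* is built from propositions using Boolean connectives, the operators $\mathbf X_d$, and $\mathbf E(\varphi\,\mathbf U\,\psi)$ and $\mathbf A(\varphi\,\mathbf U\,\psi)$.
- *CTL\** also allows $\mathbf E\theta$, where $\theta$ is an LTL formula whose atoms are CTL\* formulae or inputs. The atom $d$ says that the branch continues with $d$.
- The *μ-calculus* extends the Boolean connectives and the $\mathbf X_d$ with least and greatest fixpoints.

The set of trees satisfying $\varphi$ is denoted $\|\varphi\|$. It is always regular, and the μ-calculus defines all regular languages [10]. From now on, *the logic* is any one of these three. We need characteristic formulae in the style of [3].

**Lemma 3.** *Every finite-state tree $f$ is the only model of some CTL formula $\mathit{id}(f)$.*

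*Proof.* Choose a depth within which any two distinct subtrees of $f$ differ. For each subtree $g$, let $\chi_g$ describe its labels up to that depth. Take
$$\chi_f\wedge\mathbf{AG}\bigwedge_g\Big(\chi_g\to\bigwedge_d\mathbf X_d\,\chi_{g_d}\Big).$$
The tree $f$ satisfies this formula. For any model $t$, induction on $v$ gives $t_v\models\chi_{f_v}$, so $t=f$. ∎

The *consequences* of a set of formulae are the formulae true in all its finite-state models. The *support* $\mathcal S(L)$ of a set $L$ of trees consists of the formulae true throughout $L$. Let $L$ and $L'$ be regular. By Proposition 1(a) and Lemma 3, $\mathcal S(L)$ is a theory whose finite-state models are exactly those in $L$. Moreover, $\mathcal S(L)\subseteq\mathcal S(L')$ iff $L'\subseteq L$.

## 3. Belief Contraction in Branching Time

A contraction on a theory $\mathcal K$ is *fully rational* if it satisfies the following postulates [1].

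- **(K1)** $\mathcal K\dot-\varphi$ is a theory.
- **(K2)** $\mathcal K\dot-\varphi\subseteq\mathcal K$.
- **(K3)** If $\varphi\notin\mathcal K$, then $\mathcal K\dot-\varphi=\mathcal K$.
- **(K4)** If $\varphi$ is not a tautology, then $\varphi\notin\mathcal K\dot-\varphi$.
- **(K5)** $(\mathcal K\dot-\varphi)\cup\{\varphi\}$ entails $\mathcal K$.
- **(K6)** If $\varphi\equiv\psi$, then $\mathcal K\dot-\varphi=\mathcal K\dot-\psi$.
- **(K7)** $(\mathcal K\dot-\varphi)\cap(\mathcal K\dot-\psi)\subseteq\mathcal K\dot-(\varphi\wedge\psi)$.
- **(K8)** If $\varphi\notin\mathcal K\dot-(\varphi\wedge\psi)$, then $\mathcal K\dot-(\varphi\wedge\psi)\subseteq\mathcal K\dot-\varphi$.

A *preference automaton* is an automaton $B$ over $\Sigma\times\Sigma$. We write $s\prec t$ if $B$ accepts $(s,t)$, meaning that $t$ is more plausible than $s$. The set $\max_\prec L$ consists of the members of $L$ that lie below no member of $L$. The following definition is that of [15], with trees in place of traces.

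**Definition 4 (Induced Contraction).** Let $\mathcal K=\mathcal S(L)$ for a regular $L$. If $\varphi\in\mathcal K$ is not a tautology, put $\mathcal K\dot-\varphi=\mathcal K\cap\mathcal S(\max_\prec\|\neg\varphi\|)$. Otherwise put $\mathcal K\dot-\varphi=\mathcal K$.

By Proposition 1(a), an automaton for the result can be computed. The two conditions on $\prec$ are:

- **(Mirroring)** If $x\nprec y$, $y\nprec x$ and $x\prec z$, then $y\prec z$.
- **(Maximal Cut)** Every non-empty set definable in the logic has a maximal element.

A relation is **(Well-Founded)** if it has no infinite chain $t_0\prec t_1\prec\cdots$. It is a *ranking* if it is asymmetric and $x\prec z$ implies $x\prec y$ or $y\prec z$, for every $y$. In a ranking, incomparability is an equivalence relation $\sim$. We call equivalent trees *tied*. The classes, called *ranks*, are linearly ordered. The next lemma adapts a result of [9].

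**Lemma 5.** *A regular relation satisfies (Mirroring) and (Maximal Cut) iff it is a ranking that satisfies (Maximal Cut).*

*Proof.* Rankings satisfy (Mirroring). Conversely, assume both conditions. By Lemma 3 there is no cycle of finite-state trees. By Proposition 1(a), there is then no cycle of length at most three.

Suppose $x\prec z$, $x\nprec y$ and $y\nprec z$. (Mirroring) forces $y\prec x$, and hence $z\nprec y$. Applied to the incomparable trees $y$ and $z$, (Mirroring) gives $z\prec x$, a contradiction. ∎

The postulates do not constrain $\prec$ on $L$ itself. To account for this, let $s\prec_L t$ hold iff $s\notin L$ and either $t\in L$ or $s\prec t$.

**Proposition 6.** *The induced contraction on $\mathcal S(L)$ is fully rational iff $\prec_L$ satisfies (Mirroring) and (Maximal Cut). This holds whenever $\prec$ satisfies both conditions.*

*Proof.* Write $\max$ for $\max_{\prec_L}$. In all cases, $\mathcal K\dot-\varphi=\mathcal S(L\cup\max\|\neg\varphi\|)$. This gives (K1)–(K3), (K5) and (K6). It also gives (K7), since $\max(S\cup T)\subseteq\max S\cup\max T$.

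Members of $L$ are maximal in every set that contains them. Hence (K4) is (Maximal Cut), and (K8) says that for all definable $S\subseteq T$,
$$S\cap\max T\ne\emptyset\quad\Longrightarrow\quad\max S\subseteq\max T.\tag{1}$$
Every ranking satisfies (1). With Lemma 5, this proves sufficiency.

Conversely, assume (Maximal Cut) and (1). By Proposition 1(a), it suffices to check the ranking axioms on finite-state trees. Finite sets of such trees are definable, so asymmetry follows from (Maximal Cut). Suppose $x\prec_L z$, $x\nprec_L y$ and $y\nprec_L z$, and let $T=\{x,y,z\}$. Then $\max T$ contains $y$ or $z$. By (1) for $S=\{y,z\}$, it contains $y$. By (1) for $S=\{x,y\}$, it contains $x$, a contradiction.

Finally, moving $L$ to the top preserves both the ranking axioms and (Maximal Cut). ∎

**Example 7.** Let $D=\{\mathit{idle},\mathit{req}\}$, and let $g$ mean *"the request is granted"*. The $i$-th *delay* of a tree is the least $j$ such that $g$ holds at $\mathit{idle}^i\mathit{req}^{j+1}$. Call a tree *prompt* if all its delays exist and almost all are zero. Compare prompt trees at the last index where their delays differ, preferring the smaller delay. Put all other trees in one lowest rank.

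This ranking is MSO-definable and well-founded. Listed from the top, its ranks have order type $\omega^\omega+1$. Automata on traces reach only ordinals below $\omega^\omega$ [16].

## 4. On Maximal Cut for Rankings

Throughout this section, $B$ is a preference automaton with state set $Q$ and initial state $q_0$, and its relation $\prec$ is a ranking.

### 4.1. Contexts and Rays

A *step* $c$ consists of a label, a direction $d\in D$, and a *side tree* for each other direction. The tree $cs$ has that label at its root, the subtree $s$ in direction $d$, and the side trees elsewhere. A *context* is a finite word of steps, and its *hole* is the word of their directions. An infinite word of steps denotes a tree. A step or context is *finite-state* if its side trees are.

A non-empty word is *primitive* if it is not a proper power. Two non-empty words commute iff they have the same primitive root. If $U$ and $V$ do not commute, then $U^iV^j$ is primitive for all $i,j\ge2$ [17].

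The *type* $\mathrm{tp}(s,t)$ of two trees is the set of states from which $B$ accepts $(s,t)$. Now let $U,V$ be contexts with the same hole. Their type $\mathrm{tp}(U,V)$ contains $(p,k,q)$ if some partial run on $(U,V)$:

- starts in $p$ and reaches the hole in $q$;
- is accepting in all side trees; and
- has greatest priority $k$ on the path above the hole (with $k=0$ for empty contexts).

We then write $p\xrightarrow{U/V}q$. Types are *compositional*: the type of a finite or infinite product is determined by the types of its factors. In particular, the types of contexts form a monoid of exponential size.

We abbreviate $\delta(s)=\mathrm{tp}(s,s)$ and $\delta(C)=\mathrm{tp}(C,C)$. Note that whether $Cs\prec Ct$ holds depends on $C$ only through $\delta(C)$.

**Definition 8 (Rays).** Let $C,R$ be finite-state contexts with $R$ non-empty, and let $s$ be a finite-state tree. They determine the *ray* $CR^*s=\{CR^ms\mid m\in\mathbb N\}$, with *period* $R$. The ray is *primitive* if $R$ is primitive. It is *open-ended* if it has no maximal element.

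Every ray is a regular language. For CTL and CTL\*, primitivity matters.

**Lemma 9.**

(a) *Every primitive ray is CTL-definable.*

(b) *For every CTL\* formula $\varphi$ and every ray $CR^*s$, the truth value of $\varphi$ in $CR^ms$ is eventually constant in $m$.*

*Proof sketch.* For (a), the rotations of a primitive word are distinct, so local tests determine the position within $R$. For (b), use induction on $\varphi$ and the inability of LTL to count repetitions. See Appendix A.1. ∎

### 4.2. Finite Descriptions of Ranks

A ranking may have continuum many ranks. We show that this requires the following pattern.

**Definition 10 (Switches).** A *switch* consists of finite-state contexts $C,a,b$ with $|a|=|b|\ge1$, such that $Cwa\,a^\omega\prec Cwb\,a^\omega$ for all $w\in\{a,b\}^*$.

**Observation 11.** *If there is a switch, then infinitely many primitive contexts are periods of open-ended rays.*

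*Proof.* The words $a$ and $b$ are distinct and equally long, so they do not commute. Hence $a^ib^2$ is primitive for every $i\ge2$. For all $w\in\{a,b\}^*$ we have $Cwa^\omega\prec Cwa^iba^\omega\prec Cwa^ib^2a^\omega$. So $C(a^ib^2)^*a^\omega$ is open-ended. ∎

Let $F$ be a finite set of trees that is closed under subtrees. A tree is *$F$-finite* if all its subtrees at some depth belong to $F$.

**Proposition 12.** *If there is no switch, then for some such $F$, every tree is tied with an $F$-finite tree. In particular, there are countably many ranks.*

*Proof sketch.* A Baire category argument shows that along each branch, some subtree can be replaced by an $F$-finite one without changing the rank. König's lemma reduces these replacements to finitely many. See Appendix A.2. ∎

The closest precedents are Niwiński's description of countable regular tree languages [19] and the work of Kaiser, Rubin and Bárány on equivalences of infinite words [12].

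An $F$-finite tree is described by a finite tree, its *core*. To obtain it, cut each branch at the first node whose subtree is in $F$, and label that leaf by the subtree. On cores, every regular relation is recognised by a synchronous automaton on finite trees. This automaton guesses a run. Where one core has ended, it keeps the current member of $F$ in its state. Where all cores have ended, it consults a finite table. Conversely, a regular set of cores describes a regular set of trees.

### 4.3. Maximal Cut and Well-Foundedness

An ascending sequence of trees may grow along many branches at once. Our central lemma shows that one branch, with one repeated context, suffices to overtake a whole regular language.

**Lemma 13.** *Suppose there is no switch, and let $L$ be a non-empty regular language with no maximal element. Then there are a primitive ray $CR^*s$ and an infinite set $N\subseteq\mathbb N$ such that*

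- *$CR^ms\in L$ for all $m\in N$; and*
- *every $t\in L$ satisfies $t\prec CR^ms$ for almost all $m\in N$.*

*Proof.* Take $F$ from Proposition 12 and an automaton $A$ for $L$. Let $A(s)$ be the set of states from which $A$ accepts $s$. Call a context $C$ *cofinal* if every member of $L$ lies below some member of $L$ of the form $Cs$. The empty context is cofinal.

*Step 1: every cofinal context $C$ has a cofinal extension by one step.* There are countably many ranks. So $L$ contains trees $t_0\prec t_1\prec\cdots$, all beginning with $C$, that eventually exceed every member of $L$. We may assume that they have the same label at the hole of $C$. Let $s^d_m$ be the subtree of $t_m$ at the $d$-child of that node. By Ramsey's theorem, we may further assume, for every $d$, that:

- $A(s_m^d)$ does not depend on $m$; and
- $\mathrm{tp}(s^d_m,s^d_{m'})$ depends only on the sign of $m'-m$.

For $\mu\in\mathbb N^D$, let $t_\mu$ be the tree with the same context and label whose $d$-child is $s^d_{\mu(d)}$. Then $t_\mu\in L$, and whether $t_\mu\prec t_\nu$ depends only on the coordinatewise signs of $\nu-\mu$.

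Call $I\subseteq D$ *decisive* if $t_\mu\prec t_\nu$ whenever $\nu-\mu$ is positive on $I$ and negative elsewhere. The set $D$ is decisive and $\emptyset$ is not. As in the classical proof of Arrow's theorem, a minimal decisive set $I$ is a singleton. Indeed, suppose that $I$ splits into non-empty parts $J$ and $K$, and consider these vectors:

| | on $J$ | on $K$ | outside $I$ |
|---|---|---|---|
| $\mu$ | 0 | 1 | 2 |
| $\kappa$ | 2 | 0 | 1 |
| $\nu$ | 1 | 2 | 0 |

We have $t_\mu\prec t_\nu$, so $t_\mu\prec t_\kappa$ or $t_\kappa\prec t_\nu$. Thus $J$ or $K$ is decisive, contradicting minimality.

Let $\{d\}$ be decisive. Let $c$ be the step with the common label, direction $d$, and side trees $s_0^{d'}$. For $m\ge1$ we get $t_m\prec Cc\,s^d_{m+1}\in L$. Hence $Cc$ is cofinal.

*Step 2: a periodic branch.* By Step 1, some tree has a branch such that cutting at any of its nodes gives a cofinal context. This property of a tree with a marked branch is MSO-definable, so it has a finite-state witness. The word of steps along that branch has the form $CR^\omega$, with $C,R$ finite-state and $R$ primitive. Every $CR^m$ is cofinal.

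*Step 3: a single ending.* Enumerate as $y_0,y_1,\dots$ the $F$-finite trees that are tied with members of $L$. For each $m$, choose $s_m$ such that $CR^ms_m\in L$ and $y_i\prec CR^ms_m$ for all $i\le m$. On some infinite set $N$ of indices, the data
$$A(s_m),\qquad(\mathrm{tp}(f,s_m))_{f\in F}$$
are constant. By Proposition 1(a), some finite-state tree $s$ has the same data. Thus $CR^ms\in L$ for $m\in N$.

Fix $i$. For large $m\in N$, the subtree of $y_i$ at the hole of $CR^m$ belongs to $F$. By compositionality, $y_i\prec CR^ms_m$ then implies $y_i\prec CR^ms$. Every member of $L$ is tied with some $y_i$, which completes the proof. ∎

**Theorem 14.** *Let $\prec$ be a regular ranking of trees.*

(a) *The following are equivalent: (Maximal Cut) for CTL; (Maximal Cut) for CTL\*; no primitive ray is open-ended.*

(b) *The following are equivalent: (Maximal Cut) for the μ-calculus; (Well-Founded); no ray is open-ended.*

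*Proof.* (a) The condition for CTL\* implies that for CTL, which excludes open-ended primitive rays by Lemma 9(a).

Assume that no primitive ray is open-ended. By Observation 11 there is no switch. Suppose that a non-empty CTL\*-definable set $L$ has no maximal element, and apply Lemma 13. By Lemma 9(b), there is $m_0$ with $CR^ms\in L$ for all $m\ge m_0$. The primitive ray $(CR^{m_0})R^*s$ then lies in $L$ and overtakes every member of $L$. It is open-ended, a contradiction.

(b) (Well-Founded) implies (Maximal Cut), which excludes open-ended rays because rays are regular.

Assume that no ray is open-ended. Again there is no switch. If there is an infinite ascending chain, then Proposition 12 gives one consisting of $F$-finite trees. To and Libkin [23] prove that, for a transitive synchronous regular relation on finite trees, the starting points of infinite chains form a regular set. Applied to cores, this yields a non-empty regular language $L$ with no maximal element.

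Apply Lemma 13. The set $\{m\mid CR^ms\in L\}$ is ultimately periodic, since $A(R^ms)$ determines $A(R^{m+1}s)$. It therefore includes a progression $j+k\mathbb N$ that meets $N$ infinitely often. The ray $(CR^j)(R^k)^*s$ is open-ended, a contradiction. ∎

The two cases differ. For $|D|=1$, the ranking in [9] that separates (Maximal Cut) from (Well-Founded) ascends along the traces $(\{p\}\{p\})^m\,\emptyset\,\{p\}^\omega$. The period of this ray is a square.

An ordinal is *ω-tree-automatic* if there is a surjection onto it from a regular set $L$ of binary trees, such that the preimages of $=$ and $<$ are regular. For bijections, the following is due to Finkel and Todorčević [8].

**Corollary 15.** *The ω-tree-automatic ordinals are exactly those below $\omega^{\omega^\omega}$.*

*Proof.* All these ordinals are ω-tree-automatic by [8]. Conversely, take any presentation. Prefer trees that name smaller ordinals, and put the trees outside $L$ in one lowest rank. This regular ranking is well-founded, so it has no switch. By Proposition 12, every element has an $F$-finite name, and cores give a presentation by finite trees. Such a presentation can be made injective [4], and then the ordinal is below $\omega^{\omega^\omega}$ by Delhommé's theorem [5]. ∎

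## 5. On Deciding Full Rationality

Theorem 14 still quantifies over infinitely many periods. We show that either an open-ended primitive ray can be read off the automaton, or at most $|Q|^3$ periods need to be examined. In Sections 5.1 and 5.2, $\prec$ is a ranking.

### 5.1. Ladders

Our pattern is modelled on the cycle patterns that detect infinite cliques in automata on words [2].

**Definition 16 (Ladders).** A *loop* of $(p,q,r)\in Q^3$ is a pair $(V,X)$ of non-empty finite-state contexts with the same hole, such that
$$p\xrightarrow{V/V}p,\qquad q\xrightarrow{X/V}q,\qquad r\xrightarrow{X/X}r,$$
where the last run has an even greatest priority. The triple is a *ladder* if there are a loop $(V,X)$ and finite-state contexts $C,W$ with
$$q_0\xrightarrow{C/C}p,\qquad p\xrightarrow{W/V}q,\qquad q\xrightarrow{X/W}r.$$
We call $(C,V,W,X)$ a *witness*. A ladder is *rigid* if the first components of all its loops have the same primitive root, called the *root* of the ladder.

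**Lemma 17.**

(a) *If there is a ladder, some ray is open-ended.*

(b) *If some ladder is not rigid, some primitive ray is open-ended.*

(c) *If $CR^*s$ is open-ended, some ladder has a loop whose first component is a power of $R$.*

*Proof.* (a) Given a witness, the pair $(CV^mWX^\omega,\ CV^{m+1}WX^\omega)$ factorises as
$$C/C,\quad(V/V)^m,\quad W/V,\quad X/W,\quad(X/X)^\omega.$$
It is accepted for every $m$, so $CV^*(WX^\omega)$ is open-ended.

(b) If $(C,V,W,X)$ is a witness and $(V',X')$ is a loop, then concatenating runs shows that $(C,VV',WX',XX')$ is a witness. As the ladder is not rigid, we can choose $V'$ so that it does not commute with $V$. Append the loop $(V,X)$ once and the loop $(V',X')$ twice. The new witness has the primitive period $V^2V'^2$, and the argument for (a) applies.

(c) Let $h$ be the hole of $R$. Cutting $s$ along $h^\omega$ gives an ultimately periodic word of steps. Hence for a suitable $k\ge1$ we can write
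$$s=WX^\omega,\qquad V=R^k,\tag{2}$$
where $W$ and $X$ have hole $h^k$. Replacing $k$ by a multiple makes $\delta(V)$, $\mathrm{tp}(X,V)$ and $\delta(X)$ idempotent.

The given ray is the union of the rays $(CR^j)V^*s$ for $j<k$. One of them, say $C'V^*s$, is therefore open-ended. Each of its members lies below infinitely many others. So $C'V^ms\prec C'V^{m+l+1}s$ for some $m,l\ge|Q|$. This pair factorises as
$$C'/C',\quad(V/V)^m,\quad W/V,\quad(X/V)^l,\quad X/W,\quad(X/X)^\omega.$$

Consider an accepting run at the boundaries of these blocks. A state $p$ repeats among the $V/V$ blocks, and a state $q$ repeats among the $X/V$ blocks. A state $r$ repeats among the $X/X$ blocks, with an even greatest priority between the two occurrences. By idempotence, $(V^3,X^3)$ is a loop of $(p,q,r)$, and
$$p\xrightarrow{VWX/V^3}q,\qquad q\xrightarrow{X^3/VWX}r.$$
Thus $(C'V^i,V^3,VWX,X^3)$ is a witness for some $i$. ∎

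### 5.2. Rays with a Given Period

Even for fixed $R$, testing a ray requires comparing $s$ with arbitrarily shifted copies $R^ks$ of itself. An automaton reading $s$ cannot do so directly. We get around this by normalising the tail of $s$.

**Lemma 18.** *Suppose there is no switch. Let $R$ be a non-empty finite-state context of size at most exponential in $|B|$. One can decide, in time exponential in $|B|$, whether some ray with period $R$ is open-ended.*

*Proof.* For each value that $\delta$ takes on trees, compute a finite-state tree with this value, using Proposition 1(b,c). Call a step *canonical* if its side trees are among these representatives. There are exponentially many canonical steps. Every context can be made canonical without changing its hole or its value of $\delta$.

Let $h$ be the hole of $R$. Consider each idempotent $e$ that is the $\delta$-value of a context with hole in $h^+$. Compute a canonical such context $X_e$ by a graph search over pairs of a type and a position in $h$. Let $H$ consist of the subtrees of the trees $X_e^\omega$ at nodes in $h^*$. All this takes exponential time.

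*Normalising the tail.* Let $CR^*s$ be open-ended. Write $s=WX^\omega$ as in (2), and put $e=\delta(X)$. Replacing $W$ by $WX$, we have $\delta(W)e=\delta(W)$. Choose positive powers $Y$ of $X$ and $Y'$ of $X_e$ with the same hole.

For each $m$, Lemma 24 in the appendix gives $j$ with
$$CR^mWY^j\,Y^\omega\sim CR^mWY^j\,Y'^\omega.$$
Since $\delta(WY^j)=\delta(W)$, it follows that $CR^ms\sim CR^mWX_e^\omega$. We may therefore replace $s$ by $WX_e^\omega$, and assume that $s_{h^k}\in H$ for all large $k$.

*Certificates.* Let $P_m$ be the set of states $p$ with $q_0\xrightarrow{CR^m/CR^m}p$. The family of these sets can be computed from $\delta(C)$ and $\delta(R)$. A *certificate* consists of:

- a value $\delta(C)$ taken by some context;
- a set $Z\subseteq Q$ that meets every $P_m$; and
- a pair $(q_z,f_z)\in Q\times H$ for each $z\in Z$.

A tree $s$ *fits* the certificate if, for each $z\in Z$:

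1. $s=Uf_z$ for some $k$ and some context $U$ with hole $h^k$ such that $z\xrightarrow{U/R^k}q_z$; and
2. $q_z\in\mathrm{tp}(f_z,s)$.

These conditions imply $z\in\mathrm{tp}(s,R^ks)$. So if a finite-state $s$ fits, each $CR^ms$ lies below some $CR^{m+k}s$. With $C$ chosen canonical, this is an open-ended ray.

Conversely, take a normalised open-ended ray. For each $m$, choose $k$ such that $CR^ms\prec CR^{m+k}s$ and $s_{h^k}\in H$. An accepting run provides $z\in P_m$ and a pair $(q_z,f_z)$ satisfying both conditions. Keeping one pair for each $z$ gives a certificate that $s$ fits.

There are exponentially many certificates. Each imposes at most $2|Q|$ conditions on $s$. Each condition is checked by an automaton that runs $B$ against the given presentation of $R$ or $f_z$. It has exponential size and polynomially many priorities. Proposition 1(c) completes the proof. ∎

### 5.3. Decidability of Mirroring with Maximal Cut

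**Theorem 19.** *Fix $D$, and let the logic be CTL, CTL\* or the μ-calculus of Definition 2. The following problem is in ExpTime, and it is ExpTime-complete if $|D|\ge2$.*

> *Input:* A preference automaton $B$.
>
> *Output:* `yes` if its relation satisfies (Mirroring) and (Maximal Cut), `no` otherwise.

*The same bounds hold for deciding whether the relation is a well-founded ranking.*

*Proof.* First test whether $\prec$ is a ranking. The violations of each axiom form an intersection of at most three copies of $B$ or its complement, so Proposition 1(b,c) applies. If the test fails, Lemma 5 justifies the answer `no`.

Encode a context as a tree with one marked node. For a triple of states, the loops and the witnesses are each described by a constant number of automata of polynomial size. By Proposition 1(c), we can find all ladders in exponential time. By Lemma 17(a,c) and Theorem 14(b), the ranking is well-founded iff there is no ladder. This also settles the μ-calculus.

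For CTL and CTL\*, compute one loop of each ladder and the primitive root $R$ of its first component. This root has at most exponential size. An automaton of size polynomial in that of $R$, with two priorities, recognises the contexts outside $R^+$ by guessing a discrepancy. Intersecting it with the loops tests rigidity. If some ladder is not rigid, answer `no`, by Lemma 17(b) and Theorem 14(a).

Otherwise, by Lemma 17(c), the period of every open-ended primitive ray is one of at most $|Q|^3$ roots. By Observation 11, there is no switch. Apply Lemma 18 to each root, and answer `yes` iff no open-ended ray is found. This is correct by Theorem 14(a).

For hardness, let $|D|\ge2$. Universality of automata on finite binary trees is ExpTime-hard [22]. Pad finite trees to infinite ones, and also accept all trees that encode no finite tree. This shows that universality is ExpTime-hard for automata $A$ with non-empty language.

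Fix $p\in AP$ and $d\in D$. Let $s\prec t$ iff $s\not\models p$, $t\models p$ and $A$ accepts $t_d$. If $A$ is universal, this is a ranking with two ranks. Otherwise, choose $x\not\models p$ and $y,z\models p$ such that $A$ rejects $y_d$ and accepts $z_d$. These trees violate (Mirroring). ∎

Applying the theorem to $\prec_L$ and using Proposition 6, we can decide the postulates themselves.

**Corollary 20.** *For each of the three logics, the following problem is decidable.*

> *Input:* An automaton for a language $L$, and a preference automaton $B$.
>
> *Output:* `yes` if the induced contraction on $\mathcal S(L)$ satisfies (K1)–(K8), `no` otherwise.

For $|D|=1$, both CTL and CTL\* are LTL. So the conjunction left open in [9] is decidable, although (Maximal Cut) alone is not.

## 6. Preferences without Inputs

Inputs tell an automaton how to align two worlds. Ordinary Kripke structures have no distinguished alignment, so a preference between them should give the same answer on all alignments. We show that this leaves only finite rankings.

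Consider finite pointed Kripke structures with total transition relations. A *coupling* of $M$ and $M'$ is such a structure, labelled by $\Sigma\times\Sigma$, whose two projections are bisimilar to $M$ and $M'$. The synchronous product is an example. An MSO sentence $\Phi$ on unordered trees *presents* $\prec$ if, for every coupling of $M$ and $M'$, its unfolding satisfies $\Phi$ exactly when $M\prec M'$.

**Proposition 21.** *A ranking presented in this way has finitely many ranks. In particular, it satisfies (Maximal Cut).*

*Proof.* For structures with the same initial label, let $M+M'$ be their disjoint union with a new initial state. This state has that label and the successors of both old initial states. By MSO composition, the theory of its unfolding, up to the quantifier rank of $\Phi$, is determined by the corresponding theories of $M$ and $M'$.

Suppose there are infinitely many ranks. By Ramsey's theorem, we find $M_0\prec M_1\prec M_2\prec M_3$ with a common initial label, and couplings $T_{ij}$ of $M_i$ and $M_j$ for $i\neq j$, whose theories depend only on whether $i<j$.

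The structure $T_{01}+T_{01}$ couples $M_0$ with $M_1$, so it satisfies $\Phi$. Hence $T_{01}+T_{23}$ satisfies $\Phi$, and $M_0+M_2\prec M_1+M_3$. These two structures are also coupled by $T_{03}+T_{21}$, which has the same theory as $T_{12}+T_{30}$. The latter gives $M_1+M_3\prec M_0+M_2$, contradicting asymmetry. ∎

## 7. Conclusion

For CTL, CTL\* and the μ-calculus on computation trees with visible inputs, the full rationality of a contraction given by automata can be checked automatically. Mirroring is what makes this possible. Together with maximal cut it forces a ranking, and in a ranking every failure of maximal cut appears on a single ray. The quantification over all formulae thus reduces to a search for one repeated context.

Some questions remain. We have not determined the exact complexity of Corollary 20, since constructing $\prec_L$ involves a complementation. Our lower bound needs two inputs. Finally, one may allow the automaton to see the inputs while hiding them from the logic. Well-foundedness is then still a decidable sufficient condition for a ranking to satisfy (Maximal Cut), but we do not know whether (Maximal Cut) itself is decidable for such rankings.

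## References

1. C. Alchourrón, P. Gärdenfors, D. Makinson. On the logic of theory change: partial meet contraction and revision functions. *J. Symb. Log.* 50, 1985.
2. P. Bergsträßer, M. Ganardi. Revisiting membership problems in subclasses of rational relations. LICS 2023.
3. M. Browne, E. Clarke, O. Grumberg. Characterizing finite Kripke structures in propositional temporal logic. *Theor. Comput. Sci.* 59, 1988.
4. T. Colcombet, C. Löding. Transforming structures by set interpretations. *Log. Methods Comput. Sci.* 3(2), 2007.
5. C. Delhommé. Automaticité des ordinaux et des graphes homogènes. *C. R. Math.* 339, 2004.
6. V. Diekert, P. Gastin. First-order definable languages. In *Logic and Automata*, 2008.
7. E. A. Emerson, C. Jutla. The complexity of tree automata and logics of programs. *SIAM J. Comput.* 29, 1999.
8. O. Finkel, S. Todorčević. Automatic ordinals. arXiv:1205.1775.
9. H. Gaißer, D. Klumpp, J. S. Ribeiro. Constructive preference relations: navigating undecidability in rational LTL contraction. NMR 2026. arXiv:2606.16957.
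10. E. Grädel, W. Thomas, T. Wilke (eds.). *Automata, Logics, and Infinite Games.* LNCS 2500, 2002.
11. P. T. Guerra, R. Wassermann. Revision of CTL models. IBERAMIA 2010.
12. Ł. Kaiser, S. Rubin, V. Bárány. Cardinality and counting quantifiers on omega-automatic structures. STACS 2008.
13. A. Kechris. *Classical Descriptive Set Theory.* Springer, 1995.
14. B. Khoussainov, S. Rubin, F. Stephan. Automatic linear orders and trees. *ACM Trans. Comput. Log.* 6, 2005.
15. D. Klumpp, J. S. Ribeiro. Effective AGM belief contraction: a journey beyond the finitary realm. KR 2025. arXiv:2409.09171.
16. D. Kuske. Is Ramsey's theorem ω-automatic? STACS 2010.
17. R. Lyndon, M.-P. Schützenberger. The equation $a^M=b^Nc^P$ in a free group. *Michigan Math. J.* 9, 1962.
18. D. Muller, P. Schupp. Simulating alternating tree automata by nondeterministic automata. *Theor. Comput. Sci.* 141, 1995.
19. D. Niwiński. On the cardinality of sets of infinite trees recognizable by finite automata. MFCS 1991.
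20. M. O. Rabin. *Automata on Infinite Objects and Church's Problem.* AMS, 1972.
21. J. S. Ribeiro, A. Nayak, R. Wassermann. Towards belief contraction without compactness. KR 2018.
22. H. Seidl. Deciding equivalence of finite tree automata. *SIAM J. Comput.* 19, 1990.
23. A. W. To, L. Libkin. Recurrent reachability analysis in regular model checking. LPAR 2008.
24. H. Wang, W. Wang. The exact complexity of generalized quantifiers in word-, tree-, and ω-automatic structures. arXiv:2612.50723.

## A. Appendix

### A.1. Proofs for Section 4.1

*Proof of Lemma 9(a).* For a finite-state step $c$ and a CTL formula $\psi$, Lemma 3 gives a CTL formula $\langle c\rangle\psi$ that defines $\{ct\mid t\models\psi\}$. It therefore suffices to define $R^*s$. Finite sets of finite-state trees are definable, so assume that this set is infinite. The trees $R^ms$ are then pairwise distinct.

Write $R=c_0\cdots c_{k-1}$, with indices modulo $k$, and let $G$ be the finite set of its side trees. Put $u_0=s$ and $u_{j+1}=c_{-j-1}u_j$, so that $u_{mk}=R^ms$. Within each residue class modulo $k$, the $u_j$ are pairwise distinct. Hence only finitely many $j$ have $u_j\in G$. By defining finitely many members separately and replacing $s$ by some $R^ms$, we may assume that no $u_j$ lies in $G$.

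For words over the steps of $R$, define
$$[\varepsilon]=\top,\qquad[cw]=\langle c\rangle\Big([w]\wedge\bigwedge_{g\in G}\neg\mathit{id}(g)\Big).$$
A model of $[cw]$ has exactly one child whose subtree is outside $G$, and this determines $c$. By induction, distinct words of equal length give incompatible formulae.

Let $R_i=c_i\cdots c_{i+k-1}$. These $k$ rotations are distinct, because $R$ is primitive. For $j\ge k$ we have $u_j\models[R_{-j}]$. Consider
$$\psi=\mathbf E\Big(\big(\textstyle\bigvee_i[c_iR_{i+1}]\big)\ \mathbf U\ \mathit{id}(u_k)\Big).$$
Every $u_j$ with $j\ge k$ satisfies $\psi$.

For the converse, follow a witnessing path backwards from $u_k$. Suppose that $t\models[c_iR_{i+1}]$ has the child $u_j$, with $j\ge k$. Since $u_j\notin G$, we have $t=c_iu_j$ and $u_j\models[R_{i+1}]$. Hence $i+1\equiv-j$, and $t=u_{j+1}$. So $\psi$ defines $\{u_j\mid j\ge k\}$, and $\mathit{id}(s)\vee([R_0]\wedge\psi)$ defines $R^*s$. ∎

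*Proof of Lemma 9(b).* We use induction on $\varphi$, for all $C$ at once. Propositions and Boolean connectives are immediate, and all other operators can be expressed through $\mathbf E\theta$.

Label every node by the truth values of the state formulae that occur as atoms in $\theta$. Apply the induction hypothesis with each suffix of $C$ and of $R$ as the outer context. This gives $m_0$ and fixed labelled $C',R',s'$ such that the labelled version of $CR^{m_0+m}s$ is $C'R'^ms'$ for every $m$.

Read branches as words of labels and directions, and let $u$ and $v$ be the words leading to the holes of $C'$ and $R'$. The branches that leave the path within $C'$ do not depend on $m$. The other branches are:

- the words $uv^iz$ with $i<m$, where $z$ is a branch of $R'$ avoiding its hole; and
- the words $uv^mz$, where $z$ is a branch of $s'$.

For each LTL formula $\theta$ there is $n$ such that, for all $u,v,z$, its truth value on $uv^iz$ is the same for all $i\ge n$ [6]. Hence the truth value of $\mathbf E\theta$ is constant for $m>n$. ∎

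### A.2. Proofs for Section 4.2

Throughout, $\prec$ is a regular ranking with no switch. We use the Baire category theorem and two related facts about Borel sets [13, Theorems 8.41 and 8.47]. By the *zero-one law*, a Borel set of sequences that is invariant under finite changes is meagre or comeagre. By the *Kuratowski–Ulam theorem*, a comeagre subset of a product has a comeagre section.

**Lemma 22.** *Let $\approx$ be an equivalence on $\{0,1\}^\omega$ with a comeagre class. Suppose that whether $\alpha\approx\beta$ depends only on $\beta-\alpha\in\{-1,0,1\}^\omega$. Then $0^\omega\approx1^\omega$.*

*Proof.* For $\xi\in\{0,1,2\}^\omega$ and $\emptyset\ne I\subsetneq\{0,1,2\}$, let $\xi_I$ indicate the positions where $\xi$ has a value in $I$. Each map $\xi\mapsto\xi_I$ is continuous and open, so preimages of comeagre sets are comeagre. Choose $\xi$ such that every $\xi_I$ lies in the comeagre class.

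The pairs $(\xi_{\{0\}},\xi_{\{0,1\}})$, $(0^\omega,\xi_{\{1\}})$ and $(\xi_{\{0,2\}},1^\omega)$ have the same difference. The first pair is equivalent, so $0^\omega\approx\xi_{\{1\}}\approx\xi_{\{0,2\}}\approx1^\omega$. ∎

The use of Ramsey's theorem and idempotents in the next proof follows [12].

**Lemma 23.** *Let $\Gamma$ be a finite set of finite-state steps. There is a finite set $T\subseteq\Gamma^\omega$ of ultimately periodic words with the following property. Every word in $\Gamma^\omega$ has factorisations $ux$, with $u$ arbitrarily long, such that $ux\sim uy$ and $\delta(x)=\delta(y)$ for some $y\in T$. In particular, $\Gamma^\omega$ meets countably many ranks.*

*Proof.* The relation $\prec$ on $\Gamma^\omega$ is ω-regular, and hence Borel. To see this, note that while two words use the same directions, a word automaton can guess the run of $B$ along their common branch. It uses the types of the finitely many pairs of side trees. If the directions diverge, the remainder of each word is compared with a side tree of the other. The automaton then guesses both runs, keeping the current subtrees of these two side trees in its state.

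Let $\eta:(\Gamma\times\Gamma)^+\to S$ be the transition-profile morphism of a Büchi automaton for this relation, with $S$ a finite semigroup. Acceptance of an infinite product of blocks depends only on the images of the blocks. Write $\eta(u)$ for $\eta(u,u)$. By refining $\eta$, we ensure that $\eta(u)$ determines $\delta(u)$.

*Claim.* Let $e$ be idempotent with $\eta(u)e=\eta(u)$. If $|a_i|=|b_i|$ and $\eta(a_i)=\eta(b_i)=e$ for all $i$, then $ua_0a_1\cdots\sim ub_0b_1\cdots$.

For $\alpha\in\{0,1\}^\omega$, let $t_\alpha$ be the word that starts with $u$ and then takes $a_i$ or $b_i$ according as $\alpha_i$ is $0$ or $1$. Suppose that $t_\alpha\prec t_\beta$, where $\alpha$ and $\beta$ differ at just one position. Let $a$ and $b$ be their respective blocks there. The pair $(t_\alpha,t_\beta)$ has a factorisation with images
$$\eta(u),\ \eta(a,b),\ e,\ e,\ \dots$$
So does $(uwa\,a^\omega,\ uwb\,a^\omega)$ for every $w\in\{a,b\}^*$. This would be a switch. Hence finite changes to $\alpha$ preserve the rank of $t_\alpha$.

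By the zero-one law, the set $\{(\alpha,\beta)\mid t_\alpha\prec t_\beta\}$ is meagre or comeagre. It is disjoint from its converse, so both are meagre. By Kuratowski–Ulam, the equivalence $t_\alpha\sim t_\beta$ has a comeagre class. It depends only on $\beta-\alpha$, because this difference determines the images of all pairs of blocks. Lemma 22 proves the claim.

For $u$ and $e$ as in the claim, let $\Omega_e$ be the set of infinite products of words with image $e$. We show that $u\Omega_e$ meets at most $|S|^2$ ranks.

Take $|S|^2+1$ words $x^j\in\Omega_e$. Ramsey's theorem gives positions $0<n_0<n_1<\cdots$ and idempotents $f_j$ such that $\eta(x^j[n_i,n_{i'}))=f_j$ whenever $i<i'$. Put $g_j=\eta(x^j[0,n_1))$, so that $g_jf_j=g_j$. Two of the words, say $x$ and $y$, have the same pair $(g,f)$. Let $z=y[0,n_1)\,x[n_1,\infty)$.

The claim, with prefix $u\,y[0,n_1)$ and idempotent $f$, gives $uz\sim uy$. Next choose a boundary $m>n_1$ of the factorisation of $x$ into words with image $e$. Then $\eta(z[0,m))=\eta(x[0,m))=e$, and $z$ agrees with $x$ from $m$ on. The claim gives $uz\sim ux$. Hence $ux\sim uy$, as required.

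The equivalence $ux\sim uy$ on $\Omega_e$ is thus ω-regular of finite index, and it depends on $u$ only through $\eta(u)$. The tuples that list one member of each class form a non-empty ω-regular set, which contains an ultimately periodic tuple. Let $T$ collect the entries of one such tuple for each pair $(\eta(u),e)$.

By Ramsey's theorem, every word belongs to some $u\Omega_e$ as above, with $u$ arbitrarily long. All members of $\Omega_e$ have the same value of $\delta$, by compositionality. This proves the lemma. ∎

**Lemma 24.** *Let $U_i,U_i'$, for $i\in\mathbb N$, be non-empty words over one finite set of finite-state steps. Suppose that $U_i$ and $U_i'$ have the same hole and that $\delta(U_i)=\delta(U_i')$. Then, for some $k$,*
$$U_0U_1U_2\cdots\ \sim\ U_0\cdots U_{k-1}U'_kU'_{k+1}\cdots.$$

*Proof.* Let $t_\alpha$ take $U_i$ or $U_i'$ according as $\alpha_i$ is $0$ or $1$. By Lemma 23 and its proof, the equivalence $t_\alpha\sim t_\beta$ has countably many classes, all Borel. One class is therefore comeagre among the sequences that extend some finite word $w$.

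By compositionality of tree types, the equivalence depends only on $\beta-\alpha$. Lemma 22, applied to the extensions of $w$, gives $t_{w0^\omega}\sim t_{w1^\omega}$. For $k=|w|$, the pair $(0^\omega,0^k1^\omega)$ has the same difference. ∎

*Proof of Proposition 12.* For each value that $\delta$ takes on trees, choose a finite-state representative. For a step $c$, obtain $\hat c$ by replacing each side tree by its representative. Then $\delta(\hat c)=\delta(c)$, and the steps $\hat c$ form a finite set $\Gamma$. Take $T$ from Lemma 23. Let $F$ consist of all subtrees of the representatives and of the trees denoted by $T$.

Call a node $v$ of $t$ *replaceable* if there is an $F$-finite tree $y$ with $\delta(y)=\delta(t_v)$ such that substituting $y$ at $v$ preserves the rank of $t$. We claim that every branch of every tree contains a replaceable node.

The counterexamples form an MSO-definable set of trees with a marked branch. By Proposition 1(a), it suffices to treat the finite-state case. So let $t=c_0c_1\cdots$ along the branch, where only finitely many distinct steps occur, all finite-state. Lemma 24 gives $k$ with
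$$t\ \sim\ c_0\cdots c_{k-1}\,\hat c_k\hat c_{k+1}\cdots.$$
Lemma 23 gives $m\ge k$ and $y\in T$ with
$$\hat c_0\hat c_1\cdots\ \sim\ \hat c_0\cdots\hat c_{m-1}\,y,\qquad\delta(y)=\delta(\hat c_m\hat c_{m+1}\cdots).$$
Since $\delta(c_0\cdots c_{k-1})=\delta(\hat c_0\cdots\hat c_{k-1})$, we obtain
$$t\ \sim\ c_0\cdots c_{k-1}\,(\hat c_k\cdots\hat c_{m-1}\,y).$$
The tree in parentheses is $F$-finite, and it has the same $\delta$-value as $c_kc_{k+1}\cdots$. So the node at depth $k$ is replaceable, which proves the claim.

Now let $t$ be arbitrary. By König's lemma, its topmost replaceable nodes form a finite set that meets every branch. Perform their replacements one at a time. Each replacement preserves the $\delta$-value of the context around every other node of the set. Each later replacement therefore still preserves the rank. The final tree is $F$-finite and tied with $t$. ∎
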